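# The optimal duality gap from a warm start for a class of composite convex-concave saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how small a duality gap can be guaranteed for the problem $\min_x\max_y f(x)+\langle Ax,y\rangle+g_1(x)-g_2(y)$ when the starting point is close to a solution. Suppose that $f$ is convex with an $L$-Lipschitz gradient on the whole space, that the feasible sets are bounded, and that the dimension is unrestricted. Let the primal feasible set lie within distance $R$ of the starting point, and a primal solution within distance $d$. If only evaluations of $f$ and $\nabla f$ are counted, the best worst-case gap after $N$ evaluations is

$$(1+o(1))\,\frac{L}{N^2}\inf_{0<\vartheta<\pi/2}\vartheta\,(R^2\cot\vartheta+d^2\tan\vartheta)\qquad(N\to\infty).$$

This holds for deterministic and randomized methods, under any fixed positive bounds on $\|A\|$ and on the distance to a dual solution. The infimum equals $R^2$ for $d\ge R/\sqrt3$ and is asymptotic to $\pi dR$ as $d/R\to0$, whereas the corresponding constant for the primal error is $d^2$. The upper bound is attained by a new accelerated method with two momentum sequences. When products with $A$ and resolvent evaluations are also counted, we determine the optimal deterministic gap up to a universal factor. It follows that the complexity bound of He and Monteiro for finding an $\varepsilon$-saddle-point is optimal unless $\|A\|d_0D=\mathcal O(\varepsilon)$, where $d_0$ is the initial distance and $D$ the diameter.

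**Keywords:** saddle-point problem, duality gap, lower complexity bound, accelerated method, hybrid proximal extragradient, warm start.

**AMS subject classifications:** 90C60, 90C25, 90C47, 65K05.

## 1 Introduction

Many problems in convex optimization and game theory can be written in the form

$$\min_{x\in X}\max_{y\in Y}\ \Psi(x,y)=f(x)+\langle Ax,y\rangle+g_1(x)-g_2(y),\tag{1}$$

where $f$ is convex with an $L$-Lipschitz gradient, $A$ is linear, and $g_1,g_2$ are proper closed convex functions with domains $X,Y$. A feasible pair whose duality gap is at most $\varepsilon$ is called an $\varepsilon$-saddle-point.

He and Monteiro [7] solve (1) by an accelerated hybrid proximal extragradient method, Acc-SP-HPE. Being a proximal point method, it profits from a good starting point. Let $d_0$ be the distance from a feasible starting point to the set of saddle-points, and let $D$ be the diameter of $X\times Y$. With stepsize $d_0D/\varepsilon$, Corollary 5.4 of [7] gives an $\varepsilon$-saddle-point in

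$$\mathcal O\left(1+\frac{\|A\|d_0D}{\varepsilon}+\sqrt{\frac{Ld_0D}{\varepsilon}}\right)\tag{2}$$

iterations.

The last term of (2) looks improvable. When $A=0$, or when only a primal solution is wanted, $\mathcal O(1+d_0\sqrt{L/\varepsilon})$ gradient evaluations suffice. The lower bounds known to us force only this smaller number, and the ratio $\sqrt{D/d_0}$ between the two is unbounded.

This paper shows that the product $d_0D$ is necessary, and finds the sharp constant. Assume that $f$ is smooth on the whole space and that $Y$ is bounded. Let $R$ bound the distance from the starting point to all points of $X$, and let $d\le R$ bound its distance to a primal solution. Define

$$\gamma(\vartheta):=\vartheta\,(R^2\cot\vartheta+d^2\tan\vartheta),\qquad \Gamma=\Gamma(d,R):=\inf_{0<\vartheta<\pi/2}\gamma(\vartheta).\tag{3}$$

We prove three results, all for unrestricted dimension.

1. If operations involving only $A,g_1,g_2$ are free, the optimal gap after $N$ gradient evaluations is at most $L\Gamma/N^2$.
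2. Under any fixed positive bounds on $\|A\|$ and on the dual distance, every randomized method has worst-case dual error at least $(1-o(1))L\Gamma/N^2$. The method is not required to certify its accuracy.
3. If all operations are counted, matching upper and lower bounds hold for deterministic methods up to a universal factor. They show that (2) is optimal whenever $\|A\|d_0D/\varepsilon$ exceeds a universal constant.

Thus, to leading order, a warm start does not reduce the worst-case gap until $d<R/\sqrt3$. For $d\ll R$, the optimal dual error is about $\pi R/d$ times the optimal primal error.

Section 2 sets up the problem class and the computational models. Section 3 presents an accelerated method for composite minimization, and Section 4 applies it to (1). Section 5 contains the lower bounds. Section 6 combines the two sides and returns to Acc-SP-HPE. Two trigonometric lemmas are proved in the Appendix.

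### 1.1 Most closely related works

In terms of diameters alone, the optimal rate for (1) is attained in [2, 7, 13], and Ouyang and Xu [14] prove the matching lower bound. Lan and Ouyang [10] separate gradient evaluations from products with $A$ when a primal solution is sought. Nemirovsky [11] gives lower bounds for residuals of linear equations, which imply a bound of order $Ld/N^2$ on the gradient norm. This does not by itself bound the gap, since for $A=0$ a gap of order $Ld^2/N^2$ is attainable for every $R$.

The sharp constant for the primal error is known. It is attained by the optimized gradient method of Kim and Fessler [9], which builds on [4], and Drori [3] proved the matching lower bound. Jang, Das Gupta and Ryu [8] treat the composite case. Grimmer and Wang [5] study computable gaps over a ball whose radius is the given distance bound, which corresponds to $d=R$. We know of no earlier sharp constant for $d<R$.

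Our method extends that of [9] by a second momentum sequence. Our main hard function is a smoothed maximum of affine functions with orthogonal slopes, a type of construction used in [3, 6]. We hide the slopes by random rotations, as in [1, 15]. The new ingredients of the lower bound are the coupling, which turns the last hidden slope into the dual solution, and the choice of offsets.

## 2 Preliminaries

This section has three parts. They contain notation, the computational models, and the basic properties of $\Gamma$.

### 2.1 Notation and basic facts

All spaces are finite-dimensional and Euclidean, and $B(r)$ is the closed ball of radius $r$ about the origin. A convex function $\psi$ with an $L$-Lipschitz gradient on the whole space satisfies [12, Theorem 2.1.5]

$$\psi(v)-\psi(u)\le\langle\nabla\psi(v),v-u\rangle-\frac1{2L}\|\nabla\psi(v)-\nabla\psi(u)\|^2.\tag{4}$$

For a proper closed convex $G$, a *resolvent evaluation* takes $c$ and $\lambda>0$ and returns the unique pair $(\zeta,s)$ with $\zeta=c-\lambda s$ and $s\in\partial G(\zeta)$.

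The *Moreau envelope* $x\mapsto\min_v\{P(v)+\|x-v\|^2/2\}$ of a finite convex function $P$ is convex and has a 1-Lipschitz gradient. The minimizer $v$ is characterized by $x-v\in\partial P(v)$, and the gradient at $x$ is $x-v$.

### 2.2 Problem class and computational models

We take the origin as the starting point. Fix positive numbers $L$, $M$, $d_x\le R_x$ and $d_y\le R_y$. An *instance* is a problem (1), on spaces $\mathcal X,\mathcal Y$ of any dimension, such that:

A.1) $f$ is convex, $\nabla f$ is $L$-Lipschitz on all of $\mathcal X$, and $\|A\|\le M$;

A.2) $g_1,g_2$ are proper closed convex functions, $X\subseteq B(R_x)$ and $Y\subseteq B(R_y)$;

A.3) there is a saddle-point $(x^*,y^*)$ with $\|x^*\|\le d_x$ and $\|y^*\|\le d_y$.

Throughout, $d:=d_x$ and $R:=R_x$. Put

$$\Psi^+(x):=\sup_{y\in Y}\Psi(x,y),\qquad\Psi^-(y):=\inf_{x\in X}\Psi(x,y),\qquad\Psi_*:=\Psi(x^*,y^*).$$

The *primal error* of $(\hat x,\hat y)\in X\times Y$ is $\Psi^+(\hat x)-\Psi_*$, and its *dual error* is $\Psi_*-\Psi^-(\hat y)$. Both are nonnegative, and their sum is the *gap*.

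A method knows the six parameters and the spaces, and returns a feasible pair. We consider two models with budget $N\ge1$.

- In the **gradient model**, a possibly randomized method knows $A,g_1,g_2$ and evaluates $(f,\nabla f)$ at no more than $N$ points of $\mathcal X$. The infima over methods of the worst-case expected primal error, dual error and gap are denoted by $\mathcal P_N,\mathcal D_N,\mathcal G_N$.
- In the **full model**, a deterministic method makes at most $N$ evaluations of each of $(f,\nabla f)$, $A$, $A^*$ and the resolvents of $g_1$ and $g_2$, in any order. The corresponding quantities are $\mathcal P^{\rm f}_N,\mathcal D^{\rm f}_N,\mathcal G^{\rm f}_N$.

Acc-SP-HPE belongs to the full model. Lower bounds in the gradient model also hold in the full model.

### 2.3 The function $\Gamma$

**Proposition 2.1.** *For $0<d\le R$, the following statements hold:*

*(a) the infimum in (3) may be restricted to $\tan\vartheta\le R/d$;*

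*(b) $dR\le\Gamma\le\min\{R^2,\pi dR\}$, and $\Gamma/(dR)\to\pi$ as $d/R\to0$;*

*(c) $\Gamma=R^2$ if and only if $d\ge R/\sqrt3$.*

*Proof.* (a) Both factors of $\gamma$ increase once $\tan\vartheta\ge R/d$.

(b) The upper bounds follow by letting $\vartheta\to0$ and by taking $\tan\vartheta=R/d$. The number $R^2+d^2\tan^2\vartheta$ is at least $R^2$ and at least $d^2\sec^2\vartheta$, hence at least $dR\sec\vartheta$. Therefore $\gamma(\vartheta)\ge dR\,\vartheta/\sin\vartheta\ge dR$.

If $\gamma(\vartheta)\le\pi dR$, then $\vartheta\cot\vartheta\le\pi d/R$, which forces $\vartheta\to\pi/2$ as $d/R\to0$. The limit now follows from $\gamma(\vartheta)\ge2\vartheta dR$.

(c) Jensen's inequality gives

$$\vartheta\cot\vartheta=\int_0^1\frac{du}{1+u^2\tan^2\vartheta}\ge\frac1{1+\frac13\tan^2\vartheta},$$

so $\gamma\ge R^2$ when $d^2\ge R^2/3$. For the converse, use $\gamma(\vartheta)=R^2+(d^2-R^2/3)\vartheta^2+\mathcal O(\vartheta^4)$. ∎

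## 3 An accelerated method with two momentum sequences

This section considers the minimization of $F=\psi+G$, where $\psi$ is convex with an $L$-Lipschitz gradient on $\mathcal X$ and $G$ is proper closed convex. The method below is compared with two points at once. In Section 4, one will be an arbitrary feasible point and the other a solution.

Fix $\vartheta\in(0,\pi/2)$ and let $\omega:=\vartheta/(N+1)$. For $1\le k\le N$, define the positive numbers

$$\ell_k:=\frac{\sin k\omega}{L\tan\omega\cos\vartheta},\qquad a_k:=\ell_k\cos(\vartheta-k\omega),\qquad b_k:=\ell_k\tan\vartheta\,\sin(\vartheta-k\omega).\tag{5}$$

Put $a_{N+1}=b_{N+1}=0$, $\tau_k:=a_k+b_k$, $T_k:=\sum_{i\le k}\tau_i$ with $T_0=0$, and $\bar a:=\sum_ka_k$. The next lemma is proved in the Appendix.

**Lemma 3.1.** *The weights (5) satisfy:*

*(a) $a_k^2+b_k^2\cot^2\vartheta=(T_{k-1}+T_k)/L$ for $1\le k\le N$;*

*(b) $1/\bar a\le2L\vartheta\cot\vartheta/N^2$ and $T_N\le\bar a\sec\vartheta$;*

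*(c) $T_N\to N(N+1)/(2L)$ as $\vartheta\to0$.*

Let $\beta_k:=T_k/(T_{k-1}+T_k)$, so that $\beta_1=1$. For a sequence of scalars or vectors $c_1,\dots,c_{N+1}$ with $c_{N+1}=0$, write

$$c_k':=\beta_kc_k+(1-\beta_{k+1})c_{k+1},\qquad\text{and note that}\qquad\sum_{k=1}^Nc_k'=\sum_{k=1}^Nc_k.\tag{6}$$

Below, $m_k$ abbreviates $a_kz_k+b_kw_k$.

**[Algorithm 1] Accelerated method with two momentum sequences:**

0) Set $u_1=z_1=w_1=s_0=0$ and $k=1$.

1) Evaluate $\nabla\psi(u_k)$, and find $(\zeta_k,s_k)$ and $(z_{k+1},w_{k+1})$ such that

$$p_k=\nabla\psi(u_k)+s_k,\qquad q_k=\nabla\psi(u_k)+\beta_ks_k+(1-\beta_k)s_{k-1},\tag{7}$$

$$z_{k+1}=z_k-a_kq_k,\qquad w_{k+1}=w_k-b_k\cot^2\vartheta\;q_k,\tag{8}$$

$$\tau_k'\zeta_k=m_k'-T_kp_k/L,\qquad s_k\in\partial G(\zeta_k).\tag{9}$$

2) Define $u_{k+1}$ by

$$T_{k+1}u_{k+1}=T_k(u_k-p_k/L)+m_{k+1}.\tag{10}$$

If $k=N$, output $\hat x:=u_{N+1}$. Otherwise increase $k$ by one and go to step 1.

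**end**

Two remarks are in order. First, step 1 is a single resolvent evaluation. Substituting (7) and (8) into (9) gives $\zeta_k=c-\lambda s_k$, where $c$ is already known and

$$\lambda=\frac{T_k/L+\beta_k(1-\beta_{k+1})(a_ka_{k+1}+b_kb_{k+1}\cot^2\vartheta)}{\tau_k'}>0.$$

Second, the weights have a mechanical interpretation, which the proofs do not use. Lemma 3.1(a) says that the point $(\sum_{i\le k}a_i,\ \cot\vartheta\sum_{i\le k}b_i)$ moves with the speed of a falling body at depth $T_k$. Making $\bar a$ large is then a brachistochrone problem, and (5) describes a discrete cycloid.

Define the affine function

$$\Lambda_a(x):=\sum_{k=1}^N\Big(a_k\big[\psi(u_k)+\langle\nabla\psi(u_k),x-u_k\rangle\big]+a_k'\big[G(\zeta_k)+\langle s_k,x-\zeta_k\rangle\big]\Big),$$

and define $\Lambda_b$ in the same way from $b_k,b_k'$. By (6), $\Lambda_a\le\bar aF$ and $\Lambda_b\le(T_N-\bar a)F$.

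**Proposition 3.2.** *The output $\hat x$ lies in $\operatorname{dom}G$. With $z:=z_{N+1}$, all $x,\tilde x\in\mathcal X$ satisfy*

$$T_NF(\hat x)-\Lambda_a(x)-\Lambda_b(\tilde x)\le\langle z,x\rangle-\frac12\|z\|^2+\frac{\tan^2\vartheta}2\|\tilde x\|^2.\tag{11}$$

*Proof.* Write $\nabla_k:=\nabla\psi(u_k)$ for $k\le N+1$, and put

$$\delta_k:=m_k-a_kx-b_k\tilde x=a_k(z_k-x)+b_k(w_k-\tilde x).$$

All sums run over $1\le k\le N$. We bound separately the contributions of $\psi$ and $G$ to the left side of (11).

Summation by parts gives

$$T_N\psi(\hat x)-\sum\tau_k\psi(u_k)=\sum T_k[\psi(u_{k+1})-\psi(u_k)].$$

By (10), $T_k(u_{k+1}-u_k)=m_{k+1}-\tau_{k+1}u_{k+1}-T_kp_k/L$. Apply (4) to each difference, and use $m_k=\tau_ku_k=0$ for $k=1$ and $k=N+1$. This shows that the contribution of $\psi$ is at most

$$\sum\Big[\langle\nabla_k,\delta_k\rangle-\frac{T_k}L\langle\nabla_{k+1},p_k\rangle-\frac{T_k}{2L}\|\nabla_{k+1}-\nabla_k\|^2\Big].\tag{12}$$

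Summing (9) and (10) over $k$ and using (6), we get $T_N\hat x=\sum\tau_k'\zeta_k$ and $\sum\tau_k'=T_N$. Hence $\hat x\in\operatorname{dom}G$ and $T_NG(\hat x)\le\sum\tau_k'G(\zeta_k)$. By (9), the contribution of $G$ is at most

$$\sum\langle s_k,\tau_k'\zeta_k-a_k'x-b_k'\tilde x\rangle=\sum\Big[\langle s_k,\delta_k'\rangle-\frac{T_k}L\langle s_k,p_k\rangle\Big].\tag{13}$$

Let $r_k:=\nabla_{k+1}+s_k$, so that $\nabla_{k+1}-\nabla_k=r_k-p_k$. The sum of (12) and (13) equals

$$\sum\langle q_k,\delta_k\rangle-\sum\frac{T_k}{2L}\big(\|p_k\|^2+\|r_k\|^2\big).$$

Since $q_k=\beta_kp_k+(1-\beta_k)r_{k-1}$, convexity of the squared norm gives

$$(T_{k-1}+T_k)\|q_k\|^2\le T_k\|p_k\|^2+T_{k-1}\|r_{k-1}\|^2.$$

By Lemma 3.1(a), the left side of (11) is therefore at most

$$\sum\Big[\langle q_k,\delta_k\rangle-\tfrac12(a_k^2+b_k^2\cot^2\vartheta)\|q_k\|^2\Big].$$

By (8), the $k$-th term is $E_k-E_{k+1}$, where $E_k:=\frac12\|z_k-x\|^2+\frac12\tan^2\vartheta\,\|w_k-\tilde x\|^2$. Telescoping proves (11). ∎

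Taking $\tilde x=x$ in (11) gives $F(\hat x)-F(x)\le\sec^2\vartheta\,\|x\|^2/(2T_N)$. By Lemma 3.1(c), every sufficiently small $\vartheta$ thus yields

$$F(\hat x)-F(x)\le L\|x\|^2/N^2\qquad\forall x\in\mathcal X,\tag{14}$$

which recovers the leading constant of [8].

## 4 Accelerated method for problem (1)

This section applies Algorithm 1 to (1), first in the gradient model and then in the full model.

**Theorem 4.1.** *For every $\vartheta\in(0,\pi/2)$, a deterministic method in the gradient model, which uses none of $d_x,d_y,R_x,R_y$, has the following guarantees under A.1–A.3:*

*(a) its gap is at most $L\gamma(\vartheta)/N^2$;*

*(b) if $d(1+\sec\vartheta)\le R$, its gap is at most $2\vartheta\cot(\vartheta/2)\,Ld(R-d)/N^2$.*

*Proof.* Run Algorithm 1 with $\psi=f$ and $G=g_1+g_2^*\circ A$, so that $F=\Psi^+$. Since $Y$ is bounded, the conjugate $g_2^*$ is finite everywhere. The sum and chain rules therefore provide $y_k\in\partial g_2^*(A\zeta_k)$ with $s_k-A^*y_k\in\partial g_1(\zeta_k)$. Finding $\zeta_k,s_k,y_k$ requires no further evaluation of $f$. We have

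$$G(\zeta_k)+\langle s_k,x-\zeta_k\rangle\le g_1(x)+\langle Ax,y_k\rangle-g_2(y_k).$$

Hence $\hat y:=\sum_ka_k'y_k/\bar a\in Y$ satisfies $\Lambda_a\le\bar a\Psi(\cdot,\hat y)$. Also $\Lambda_b(x^*)\le(T_N-\bar a)\Psi_*\le(T_N-\bar a)\Psi^+(\hat x)$. Thus (11) with $\tilde x=x^*$ gives

$$\bar a\,[\Psi^+(\hat x)-\Psi(x,\hat y)]\le\|z\|\|x\|-\tfrac12\|z\|^2+\tfrac12d^2\tan^2\vartheta\qquad\forall x\in X.\tag{15}$$

The right side is at most $(R^2+d^2\tan^2\vartheta)/2$, so (a) follows from Lemma 3.1(b).

For (b), the left side of (15) is nonnegative at $x=x^*$. Hence $\|z\|\le t:=d(1+\sec\vartheta)$, the larger root of $dt-t^2/2+d^2\tan^2\vartheta/2=0$. With $\|x\|$ replaced by $R$, the right side of (15) increases with $\|z\|$ on $[0,R]$. It is therefore at most $(R-d)t$. Now use Lemma 3.1(b) and $\cot\vartheta\,(1+\sec\vartheta)=\cot(\vartheta/2)$. ∎

The factor $2\vartheta\cot(\vartheta/2)$ tends to $\pi$ as $\vartheta\to\pi/2$. So one choice of $\vartheta$ gives a constant close to $\pi$ for all sufficiently small $d/R$, without knowledge of $d$.

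**Theorem 4.2.** *Under A.1–A.3, each of the following bounds is achieved by a method in the full model:*

*(a) dual error at most $L\gamma(\vartheta)/N^2+\sqrt{2\pi}\,Md_yR/N$, for any $\vartheta$ with $0<\tan\vartheta\le R/d$;*

*(b) primal error at most $Ld^2/N^2+\sqrt2\,MdR_y/N$;*

*(c) dual error at most $Md_yR$.*

*Proof.* We use Nesterov's smoothing [13]. For $\mu>0$, let

$$\phi(x):=\max_y\Big\{\langle Ax,y\rangle-g_2(y)-\frac\mu2\|y\|^2\Big\},$$

with maximizer $y(x)$. Apply [7, Proposition 4.1] to $A/\mu$ and $g_2/\mu$. It shows that $\phi$ is convex with the $(M^2/\mu)$-Lipschitz gradient $A^*y(x)$, and that its linearization at $u$ is the maximand with $y=y(u)$.

Run Algorithm 1 with $\psi=f+\phi$, $G=g_1$ and Lipschitz constant $L+M^2/\mu$. Each iteration uses each of the five operations once, and $F\le\Psi^+\le F+\mu R_y^2/2$.

(a) The point $\hat y:=\sum_ka_ky(u_k)/\bar a$ satisfies $\Lambda_a\le\bar a\Psi(\cdot,\hat y)$. Moreover, $\Lambda_b(x^*)\le(T_N-\bar a)\Psi_*$ and

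$$F(\hat x)\ge\Psi(\hat x,y^*)-\mu d_y^2/2\ge\Psi_*-\mu d_y^2/2.$$

By (11) and Lemma 3.1(b), the dual error is at most

$$\Big(L+\frac{M^2}\mu\Big)\frac{\gamma(\vartheta)}{N^2}+\frac{\mu d_y^2}{2\cos\vartheta}.$$

Minimize over $\mu$ and use $\gamma(\vartheta)/\cos\vartheta\le2R^2\vartheta/\sin\vartheta\le\pi R^2$.

(b) For small $\vartheta$, (14) bounds the primal error by $(L+M^2/\mu)d^2/N^2+\mu R_y^2/2$. Minimize over $\mu$.

(c) Take $\mu=MR/d_y$ and $\hat y=y(0)$, and put $t=\|\hat y-y^*\|$. Strong convexity gives $g_2(\hat y)\le g_2(y^*)+\mu(d_y^2-t^2)/2$. For $x\in X$, it follows that

$$\Psi_*-\Psi(x,\hat y)\le\Psi(x,y^*)-\Psi(x,\hat y)\le MRt+\frac\mu2(d_y^2-t^2)\le Md_yR.\qquad∎$$

## 5 Lower bounds

This section first proves the sharp lower bound in the gradient model. It then gives a quadratic example with a scalar dual variable, and recalls the bound for products with $A$. In every instance constructed here, $X$ and $Y$ are balls about the origin.

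### 5.1 Gradient evaluations

Put

$$\kappa_N:=(N+3)\big(N+5+3\ln(N+1)\big).$$

Then $\kappa_N\le36N^2$ and $\kappa_N/N^2\to1$. The offsets of the hard function come from the following lemma, which is proved in the Appendix.

**Lemma 5.1.** *For every $\varepsilon>0$, there are numbers $h_1>\dots>h_{N+1}>h_{N+2}=0$ such that*

$$\sum_{i=1}^{N+1}\frac{h_i^2}{h_i-h_{i+1}}<\frac{\varepsilon\kappa_N}\Gamma\,d^2,\qquad\sum_{i=1}^{N+1}\frac{(h_i+\varepsilon)^2}{h_i-h_{i+1}}<\frac{\varepsilon\kappa_N}\Gamma\,R^2.\tag{16}$$

We construct the instance for $L=1$; the general case follows by dividing $\Psi$ by $L$. Let $\sigma:=Md_y$, and define $\varepsilon$ by

$$\frac{\varepsilon\kappa_N}\Gamma+\frac\varepsilon{\sigma R}=1.\tag{17}$$

For $i\le N$, put $c_i:=h_i$ and choose $\alpha_i>0$ with $\alpha_i^2<h_i-h_{i+1}$. Choose these numbers large enough that (16) remains true with $\alpha_i^2$ in place of the first $N$ denominators. Finally, let

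$$\alpha_{N+1}:=\min\{\sigma,\sqrt{h_{N+1}}\},\qquad c_{N+1}:=\alpha_{N+1}^2.$$

Then

$$c_k-\alpha_k^2>c_{k+1}>0\qquad(1\le k\le N).\tag{18}$$

For a large integer $n$, let $\mathcal X=\mathbb R^n\times\mathbb R^n$, $\mathcal Y=\mathbb R^n$ and $A(x',x''):=-Mx''$. Let $g_1,g_2$ be the indicator functions of $B(R)$ and $B(d_y)$. Take orthonormal vectors $e_1,\dots,e_N$ in $\mathbb R^n\times\{0\}$, and put $e_{N+1}:=(0,e)$ for a unit vector $e$.

With $K:=2\max_i\alpha_i$ and $R':=R+K+\varepsilon/K$, define

$$P_k(v):=\max\Big\{K(\|v\|-R'),\ \max_{i\le k}\big(c_i+\alpha_i\langle e_i,v\rangle\big)\Big\}\qquad(1\le k\le N+1).$$

The term $K(\|v\|-R')$ is at most $-\varepsilon$ on $B(R+K)$. Its purpose is to make distant queries uninformative. Let $f_k$ be the Moreau envelope of $P_k$, and let $f:=f_{N+1}$.

**Lemma 5.2.** *These data satisfy A.1–A.3, with $\Psi_*=\alpha_{N+1}^2/2$. Moreover,*

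$$\Psi^-(y)\le-\varepsilon+MR\,|\langle e,y\rangle|\qquad\forall y\in Y.$$

*Proof.* Conditions A.1 and A.2 are immediate. Define

$$x^*:=-\sum_{i=1}^N\frac{c_i}{\alpha_i}e_i,\qquad y^*:=\frac{\alpha_{N+1}}Me,\qquad x^\circ:=-\sum_{i=1}^{N+1}\frac{c_i+\varepsilon}{\alpha_i}e_i.$$

Then $\|y^*\|\le d_y$, and $\|x^*\|\le d$ by (16) and (17). All affine pieces vanish at $v^*:=x^*-\alpha_{N+1}e_{N+1}\in B(R+K)$. Hence $x^*-v^*\in\partial P_{N+1}(v^*)$, and

$$f(x^*)=\alpha_{N+1}^2/2,\qquad\nabla f(x^*)=\alpha_{N+1}e_{N+1}=-A^*y^*.\tag{19}$$

Since also $Ax^*=0$, the pair $(x^*,y^*)$ is a saddle-point with the stated value.

The definition of $\alpha_{N+1}$ gives

$$\frac{(c_{N+1}+\varepsilon)^2}{\alpha_{N+1}^2}=\alpha_{N+1}^2+2\varepsilon+\frac{\varepsilon^2}{\alpha_{N+1}^2}\le\frac{(h_{N+1}+\varepsilon)^2}{h_{N+1}}+\frac{\varepsilon^2}{\sigma^2}.$$

By (16) and (17),

$$\|x^\circ\|^2\le R^2\Big[\frac{\varepsilon\kappa_N}\Gamma+\Big(\frac\varepsilon{\sigma R}\Big)^2\Big]\le R^2.$$

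Finally, $f(x^\circ)\le P_{N+1}(x^\circ)=-\varepsilon$, and $Ax^\circ$ is a multiple of $e$ of norm at most $MR$. Evaluating $\Psi(x^\circ,y)$ completes the proof. ∎

The next lemma shows that a query reveals at most one new slope.

**Lemma 5.3.** *There are $\eta,R''>0$, independent of $n$ and of the vectors $e_i$, with the following property. Let $1\le k\le N$. If $\|x\|\ge R''$, or if $|\langle e_j,x\rangle|\le\eta$ for all $j\ge k$, then $f$ and $f_k$ have the same value and gradient at $x$.*

*Proof.* Let $v$ attain the minimum defining $f_k(x)$. It suffices to prove $P_{N+1}(v)=P_k(v)$. In that case $f(x)\le f_k(x)$, while $f\ge f_k$ everywhere, so both the values and the gradients agree.

Since $P_k$ is $K$-Lipschitz, $\|x-v\|\le K$. If $\|x\|\ge R'':=K+2R'+2c_1/K$, then $K(\|v\|-R')\ge c_1+K\|v\|/2$. This term then dominates every affine piece at $v$.

Now consider the second condition. The term $K(\|v\|-R')$ is inactive at $v=0$, so the optimality condition has the form

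$$x-v=\nu v+\sum_{i\le k}\lambda_i\alpha_ie_i,\qquad\nu\ge0,\quad0\le\lambda_i\le1.$$

It follows that $\langle e_k,v\rangle\ge-\eta-\alpha_k$ and $\langle e_j,v\rangle\le\eta$ for $j>k$. At $v$, piece $k$ is therefore at least $c_k-\alpha_k^2-K\eta/2$, and each later piece is at most $c_{k+1}+K\eta/2$. By (18), we may take $\eta:=\min_{k\le N}(c_k-\alpha_k^2-c_{k+1})/K$. ∎

**Theorem 5.4.** *For every method in the gradient model and every $\delta>0$, the following statements hold:*

*(a) on some instance, with probability at least $1-\delta$, the dual error is at least*

$$\Big(\frac{\kappa_N}{L\Gamma}+\frac1{Md_yR}\Big)^{-1};$$

*(b) on some instance with $A=0$, with probability at least $1-\delta$, the primal error is at least $Ld^2/\kappa_N$.*

*Proof.* Assume $L=1$. Choose the frame $(e_1,\dots,e_N)$ and the unit vector $e$ uniformly and independently. The data $A,g_1,g_2$ do not depend on this choice.

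(a) Consider a fictitious run in which the $k$-th query $x^k$ is answered using $f_k$. Then $x^k$ depends only on the method's random seed and on $e_1,\dots,e_{k-1}$. Conditionally on these, each $e_j$ with $j\ge k$ is uniform on the unit sphere of a space of dimension at least $n-N$. The conditional mean of $\langle e_j,x^k\rangle^2$ is thus at most $\|x^k\|^2/(n-N)$.

By Markov's inequality and a union bound, with probability tending to one as $n\to\infty$, every $x^k$ satisfies the hypothesis of Lemma 5.3. On this event, induction on $k$ shows that the fictitious run coincides with the true run on $f$.

The fictitious output is bounded and independent of $e$. Hence $MR|\langle e,\hat y\rangle|\le\Psi_*$ with probability tending to one. When both events occur, Lemma 5.2 shows that the dual error is at least $\varepsilon$. For large $n$, averaging gives a fixed choice of the vectors for which this has probability at least $1-\delta$ over the seed. Equation (17) now yields (a).

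(b) Build $f$ and $X$ with $R=d$ and $\sigma=\infty$, so that $\varepsilon=d^2/\kappa_N$, and then set $A=0$. Condition A.3 holds because $X=B(d)$, and $\Psi_*\le f(x^\circ)\le-\varepsilon$. By convexity and the values of $f(x^*)$ and $\nabla f(x^*)$ in (19),

$$f(\hat x)\ge\alpha_{N+1}^2/2+\alpha_{N+1}\langle e_{N+1},\hat x\rangle.$$

As in (a), the right side is nonnegative with probability tending to one. ∎

### 5.2 A quadratic example with a scalar dual variable

The product $dR$ already appears for convex quadratics with a single multiplier, although with a smaller constant.

**Proposition 5.5.** *Assume $Md_y\ge Ld/(N+1)^{3/2}$. For every deterministic method in the gradient model, there is an instance with quadratic $f$ and $\mathcal Y=\mathbb R$ on which the dual error is at least $Ld(R-d)/(10(N+1)^2)$.*

*Proof.* Let $n=2N+2$ and $c=\sqrt3Ld/(4n^{3/2})$, so that $c\le Md_y$. Given orthonormal $e_1,\dots,e_n$ and a sign $\nu$, put $\xi_i=\nu\langle e_i,x\rangle$ for $i\le N+1$ and $\xi_i=\langle e_i,x\rangle$ otherwise. Define

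$$f(x)=\frac L8\sum_{i=1}^{n-1}(\xi_i-\xi_{i+1})^2+c\,\xi_n,\qquad Ax=-M\langle e_1,x\rangle,$$

and let $g_1,g_2$ be the indicator functions of $B(R)$ and $[-d_y,d_y]$. The gradient of $f$ is $L$-Lipschitz.

Let $x^*$ be the point in the span of the $e_i$ with $\xi_i=-4c(i-1)/L$, and let $y^*=\nu c/M$. Then $\|x^*\|^2\le16c^2n^3/(3L^2)=d^2$, $Ax^*=0$ and $\nabla f(x^*)=-A^*y^*$. Thus $(x^*,y^*)$ is a saddle-point.

Work in a space of large dimension, and fix $e_1,e_n$ in advance. On receiving query $k$, choose $e_{k+1}$ and $e_{n-k}$ orthogonal to all queries so far. The answer then involves only vectors already chosen. It does not depend on $\nu$, which affects only the term $(\xi_{N+1}-\xi_{N+2})^2$, and this term vanishes with its gradient at every query.

Choose $\nu$ last, so that $\nu\hat y\le0$. Starting from $x^*$, decrease every $\xi_i$ by $t=(R-d)/\sqrt n$. The resulting point $x\in X$ satisfies $\Psi(x,\hat y)\le\Psi_*-ct$, and $ct=\sqrt3Ld(R-d)/(16(N+1)^2)$. ∎

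### 5.3 Products with $A$

The last bound is classical [11, 14]. We include the short argument in order to keep distances and radii separate.

**Lemma 5.6.** *We have $\mathcal P^{\rm f}_N\ge Md_xR_y/(4N+2)$ and $\mathcal D^{\rm f}_N\ge Md_yR_x/(4N+2)$.*

*Proof.* Let $n=2N+1$, fix a unit vector $v_0\in\mathcal Y$, and put $b=Md_xv_0/(2\sqrt n)$. Consider $\Psi(x,y)=\langle Ax-b,y\rangle$ on $B(R_x)\times B(R_y)$, where

$$Ax=\frac M2\sum_{k=1}^n\langle e_k,x\rangle(v_{k-1}-v_k),\qquad v_n:=0.$$

The orthonormal families $e_1,\dots,e_n$ and $v_0,\dots,v_{n-1}$ are built during the run. When the $k$-th product is requested, choose $e_k$ and $v_k$ orthogonal to all arguments so far in their respective spaces. Choose $e_n$ orthogonal to all arguments and to $\hat x$. Each answer depends only on vectors already chosen, and $\|A\|\le M$.

The point $x^*=d_xn^{-1/2}\sum_ke_k$ solves $Ax=b$, so $(x^*,0)$ is a saddle-point. Since $A\hat x$ is orthogonal to $\sum_{k=0}^{n-1}v_k$, we have $\|A\hat x-b\|\ge Md_x/(2n)$. The primal error is $R_y\|A\hat x-b\|$. Exchanging the players gives the second bound. ∎

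## 6 Optimal complexity of problem (1)

This section combines the preceding bounds and compares them with those of [7].

**Theorem 6.1.** *In the gradient model, for the class A.1–A.3 and every $N\ge1$,*

$$\Big(\frac{\kappa_N}{L\Gamma}+\frac1{Md_yR}\Big)^{-1}\le\mathcal D_N\le\min\Big\{\frac{L\Gamma}{N^2},\ Md_yR\Big\},\qquad\mathcal D_N\le\mathcal G_N\le\frac{L\Gamma}{N^2}.$$

*Moreover, for fixed parameters,*

$$\lim_{N\to\infty}N^2\mathcal G_N=\lim_{N\to\infty}N^2\mathcal D_N=L\,\Gamma(d,R),\qquad\lim_{N\to\infty}N^2\mathcal P_N=Ld^2.$$

*The same statements hold if only deterministic methods are allowed.*

*Proof.* Combine Theorems 4.1(a), 4.2(c) and 5.4. For the upper bound on $\mathcal P_N$, use (14) with $F=\Psi^+$. All the upper bounds come from deterministic methods. ∎

In the next result, $\asymp$ denotes equality up to universal factors.

**Theorem 6.2.** *In the full model, for the class A.1–A.3 and every $N\ge1$,*

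$$\mathcal P^{\rm f}_N\asymp\frac{Ld_x^2}{N^2}+\frac{Md_xR_y}N,\qquad\mathcal D^{\rm f}_N\asymp R_x\min\Big\{\frac{Ld_x}{N^2},\ Md_y\Big\}+\frac{Md_yR_x}N.$$

*For $N\ge2$, $\mathcal G^{\rm f}_N\asymp\mathcal P^{\rm f}_N+\mathcal D^{\rm f}_N$. If the parameters vary with $N$ so that $N^2Md_y/(Ld_x)\to\infty$ and $NMd_y/(Ld_x)\to0$, then $\mathcal D^{\rm f}_N=(1+o(1))L\Gamma/N^2$.*

*Proof.* The statements about $\mathcal P^{\rm f}_N$ and $\mathcal D^{\rm f}_N$ follow from Theorems 4.2 and 5.4, Lemma 5.6 and Proposition 2.1(a),(b). The gap is at least each of the two errors. For its upper bound, compute $\hat x$ and $\hat y$ in separate runs with budget $\lfloor N/2\rfloor$. ∎

### 6.1 Consequences for the Acc-SP-HPE method

Following [7, Definition 3.1], a feasible pair $(\hat x,\hat y)$ is a $(\rho,\varepsilon)$-saddle-point if some vector $r$ with $\|r\|\le\rho$ satisfies

$$\Psi(\hat x,y)-\Psi(x,\hat y)\le\varepsilon+\langle r,(\hat x-x,\hat y-y)\rangle\qquad\forall(x,y)\in X\times Y.$$

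**Corollary 6.3.** *Consider the problems (1) that satisfy A.1 and whose starting point is feasible and within distance $d_0$ of a saddle-point. There are universal constants $c,C>0$ such that, in the full model, the following statements hold for $\varepsilon,\rho>0$:*

*(a) if $D\ge d_0$ and $Md_0D\ge C\varepsilon$, then finding an $\varepsilon$-saddle-point of every such problem of diameter at most $D$ requires*

$$N\ge c\left(\frac{Md_0D}\varepsilon+\sqrt{\frac{Ld_0D}\varepsilon}\right);$$

*(b) if $D\ge d_0$ and $Md_0D\le\varepsilon/4$, then $N=\mathcal O(1+d_0\sqrt{L/\varepsilon})$ suffices for the same task;*

*(c) if $Md_0\ge C\rho$, then, however large $\varepsilon$ is, finding a $(\rho,\varepsilon)$-saddle-point of every such problem requires*

$$N\ge c\left(\frac{Md_0}\rho+\sqrt{\frac{Ld_0}\rho}\right).$$

*Proof.* (a) Use the instances of Theorem 5.4(a) and Lemma 5.6 with $d_x=d_y=d_0/4$ and $R_x=R_y=D/4$. For a universal $c'>0$, they give

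$$\varepsilon\ge c'D\Big(\min\Big\{\frac{Ld_0}{N^2},Md_0\Big\}+\frac{Md_0}N\Big).$$

If $C>1/c'$, the minimum cannot equal $Md_0$, and the claim follows.

(b) Apply Theorem 4.2(b),(c) with $d_x=d_y=d_0$ and $R_x=R_y=D$. The gap is at most $Ld_0^2/N^2+(1+\sqrt2)\varepsilon/4$.

(c) Let $D=\max\{d_0,\varepsilon/\rho\}$. On a problem of diameter at most $D$, a $(\rho,\varepsilon)$-saddle-point has gap at most $\varepsilon+\rho D\le2\rho D$. Apply (a) with tolerance $2\rho D$ and adjust the constants. ∎

Part (a) shows that (2) is optimal in that regime. Part (b) shows that its last term can be reduced by the factor $\sqrt{D/d_0}$ when the coupling is very weak. Part (c) matches Theorem 5.3 of [7], with stepsize $d_0/\rho$, whenever $\varepsilon\ge\rho d_0$. Under the hypothesis of (c), raising $\varepsilon$ above $\rho d_0$ therefore saves only a constant factor. For $A=0$, in contrast, $\mathcal O(1+d_0\sqrt{L/\varepsilon})$ evaluations suffice for every $\rho$.

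### 6.2 Concluding remarks

The constant $\Gamma$ is sharp asymptotically, but we have not determined the exact minimax value for finite $N$. Nor have we determined the constant when $Md_y$ is comparable to $Ld/N^2$; there the bounds on $\mathcal D_N$ in Theorem 6.1 differ by a factor of at most $2+o(1)$.

Algorithm 1 may evaluate $\nabla f$ outside $X$, whereas [7] needs smoothness only on a closed convex set containing $X$. Our lower bounds apply to that larger class, but its sharp constant remains open.

## A Proofs of Lemmas 3.1 and 5.1

*Proof of Lemma 3.1.* The addition formula for the cosine gives $\tau_k=\ell_k\cos k\omega/\cos\vartheta$. Taking differences verifies that

$$T_k=\frac{\sin k\omega\,\sin(k+1)\omega}{2L\tan\omega\,\sin\omega\,\cos^2\vartheta}\qquad(0\le k\le N).$$

This proves (c). It also gives $T_{k-1}+T_k=L\ell_k^2$, which is (a).

Pairing $k$ with $N+1-k$ shows that $\sum_{k=1}^N\sin k\omega\cos(\vartheta-k\omega)=(N/2)\sin\vartheta$. Hence

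$$\bar a=\frac{N\tan\vartheta}{2L\tan\omega},\qquad\frac{T_N}{\bar a}=\frac{\sin N\omega}{N\sin\omega\cos\vartheta}\le\sec\vartheta.$$

Finally, $\cos\omega\ge1-2\omega/\pi\ge N/(N+1)$, so $\tan\omega\le\vartheta/N$. This proves (b). ∎

*Proof of Lemma 5.1.* Let $m=N+2$ and $H=\sum_{i=1}^{m-1}1/i$. Since $H\le1+\ln(N+1)$, we have $(m+1)(m+3H)\le\kappa_N$.

Suppose first that $d^2\ge R^2/3$, so that $\Gamma=R^2$. Take $h_i=\varepsilon(m-i)/i$. The $i$-th terms of the two sums in (16) are $\varepsilon m(1+1/i)(1-i/m)^2$ and $\varepsilon m(1+1/i)$. The sums are therefore at most $\varepsilon m(m/3+H)<\varepsilon\kappa_N/3$ and $\varepsilon m(m+H)<\varepsilon\kappa_N$, as required.

Now suppose that $d^2<R^2/3$. Let $S$ and $C$ be the averages of $\sin^2$ and $\cos^2$ over $[0,\vartheta]$. The quantity $S\cot^2\vartheta/C$ tends to $1/3$ as $\vartheta\to0$ and to $0$ as $\vartheta\to\pi/2$. Choose $\vartheta$ so that it equals $d^2/R^2$. Since $S+C=1$,

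$$\frac{S\cot\vartheta}\vartheta=\frac{d^2}{\gamma(\vartheta)}\le\frac{d^2}\Gamma,\qquad\frac{C\tan\vartheta}\vartheta=\frac{R^2}{\gamma(\vartheta)}\le\frac{R^2}\Gamma.\tag{20}$$

In this proof, let $\omega=\vartheta/m$ and $\varphi_i=\vartheta-i\omega$, and define $h_i=\varepsilon\cos\vartheta\sin\varphi_i/\sin i\omega$. Then $h_m=0$ and

$$h_i+\varepsilon=\frac{\varepsilon\sin\vartheta\cos\varphi_i}{\sin i\omega},\qquad h_i-h_{i+1}=\frac{\varepsilon\sin\vartheta\cos\vartheta\sin\omega}{\sin i\omega\,\sin(i+1)\omega}>0.$$

Since $\sin(i+1)\omega/\sin i\omega\le1+1/i$, the two sums in (16) are at most

$$\frac{\varepsilon\cot\vartheta}{\sin\omega}\sum_{i=1}^{m-1}\Big(1+\frac1i\Big)\sin^2\varphi_i\qquad\text{and}\qquad\frac{\varepsilon\tan\vartheta}{\sin\omega}\sum_{i=1}^{m-1}\Big(1+\frac1i\Big)\cos^2\varphi_i.\tag{21}$$

Comparison with integrals gives $\sum_i\sin^2\varphi_i\le mS$ and $\sum_i\cos^2\varphi_i\le mC$. Concavity of the sine gives $\sin^2\varphi_i\le\sin^2\vartheta\le3S$, and $C\ge1/2$ gives $\cos^2\varphi_i\le3C$. Also $\sin\omega>\omega(1-\omega^2/6)>\vartheta/(m+1)$.

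The quantities in (21) are thus smaller than $\varepsilon\kappa_NS\cot\vartheta/\vartheta$ and $\varepsilon\kappa_NC\tan\vartheta/\vartheta$, respectively. Now (20) gives (16). ∎
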